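# Rates for the robust Wasserstein distance via atom removal: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** The robust Wasserstein distance $W^{(\lambda)}$ is the optimal transportation cost for a ground distance trimmed at $2\lambda$. Ma, Liu, La Vecchia and Lerasle bound its mean rate of convergence for samples from a Euclidean ball by chaining over Lipschitz functions. The other proofs of such rates known to us use nested partitions, smoothing or series expansions. We give a proof that needs none of these. First, a volume comparison shows that every finitely supported law has an atom that is cheap to move onto its nearest neighbour. Second, induction on the number of atoms yields a single sum, which gives the rate in every dimension with absolute constants. Third, for completeness, we give direct proofs of the concentration inequality and of the consistency of the minimum distance estimator from the same paper.

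## 1. Introduction

### 1.1. Related literature

The study of how fast an empirical measure converges in transportation distance goes back to Dudley [8] and to Ajtai, Komlós and Tusnády [1]. For background on optimal transportation (OT), see [21]. To limit the effect of outliers, Mukherjee et al. [17] trim the transportation cost. Ma et al. [15] study the resulting distance $W^{(\lambda)}$ and base an inference theory on it.

The finite-sample part of that theory consists of a concentration inequality [15, Th. 3.9] and a bound on the mean [15, Th. 3.10]. The bound on the mean determines the rate and has the most involved proof in the paper, so we treat it as the main theorem. Its proof combines sub-Gaussian increment estimates, a maximal inequality, chaining, the entropy of a class of Lipschitz functions, and a choice of chaining depth.

For the untrimmed distance $W_1$, two lighter routes are known.

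(i) *Nested partitions.* One compares the two measures on the cells of finer and finer partitions [5, 12, 22]. The most elementary version we know is Kloeckner's [13, §2]. It expands a Lipschitz function over dyadic cubes, estimates each level, and optimizes the depth. Cubes cost a factor $\sqrt d$ in the Euclidean norm. That factor is removed in [11, 14] by building nested partitions from coverings. Related tree constructions handle unbalanced OT [19].

(ii) *Fourier analysis.* Bobkov and Ledoux [2] pass to the torus, smooth with the heat kernel, apply Parseval's identity, and optimize the smoothing time. This also costs a factor $\sqrt d$, but it gives the sharp order $\sqrt{\log n/n}$ in the plane.

### 1.2. Our contributions

We prove the bound on the mean by a one-term recursion. Let $a_k$ be the worst mean error of an $n$-sample among laws with at most $k$ atoms in a ball of radius $K$. Moving one well-chosen atom onto its nearest neighbour shows that
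$$a_k\le a_{k-1}+\frac{\min\{2\lambda,\;4Kk^{-1/d}\}}{\sqrt{kn}}.$$
A general law is rounded once, to at most $n$ atoms. There is no hierarchy of nets or partitions, no expansion of test functions, and no parameter to optimize. Apart from classical Kantorovich–Rubinstein duality, we use one volume comparison, the arithmetic–geometric mean inequality, and the variance of a binomial variable. No result of [15] is used.

The rates are not new, and the ingredients have precedents:

- Deleting an atom and giving its mass to a nearest neighbour is the backward scenario reduction of Dupačová, Gröwe-Kuska and Römisch [10].
- Induction by deleting a point with a close neighbour is a classical way to bound Euclidean spanning trees and tours; see [18].
- Rounding to a finite support is standard; see e.g. [4]. A version of inequality (2) below appears in [3].

Our contribution is to run this induction on the sampling error, weighting each atom by the square root of its mass. We are not aware of an earlier proof along these lines.

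The planar case of [15, Th. 3.10] cannot hold as printed for all $K$ and $n$. We prove its corrected form and recover the printed form for $n$ above an explicit threshold; see §3.1.

We also reprove [15, Th. 3.9 and Th. 4.4]. For these we claim no new method. We use the martingale method [16] in place of the appeal to [14, Th. 5.1], and the usual uniform convergence argument [20, §5.2] in place of epi-convergence [6]. All proofs are in the Appendix.

## 2. Optimal transport

### 2.1. Classical OT

Let $(\mathcal X,c)$ be a complete separable metric space with $c$ bounded. Let $\Psi$ be the set of functions $\psi:\mathcal X\to\mathbb R$ with $|\psi(x)-\psi(y)|\le c(x,y)$ for all $x,y$. For Borel probability measures $\mu,\nu$, let $\Pi(\mu,\nu)$ be the set of their couplings. The Kantorovich–Rubinstein theorem [9, Th. 11.8.2] states that
$$\inf_{\pi\in\Pi(\mu,\nu)}\int c\,d\pi=\sup_{\psi\in\Psi}\int\psi\,d(\mu-\nu).\tag{1}$$
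This quantity is a metric, and it metrizes weak convergence [21, Cor. 6.13]. The last fact is needed only in Section 4.

### 2.2. Robust OT

Let $(\mathcal X,\mathrm{dist})$ be complete and separable, and let $\lambda>0$. The trimmed cost $c_\lambda=\min\{\mathrm{dist},2\lambda\}$ is a bounded complete metric with the same topology. The robust Wasserstein distance $W^{(\lambda)}(\mu,\nu)$ is the quantity (1) for $c=c_\lambda$. From now on $\Psi$ refers to this cost.

For a Borel map $T:\mathcal X\to\mathcal X$, write $T_\#\mu$ for the image of $\mu$. Substituting $\psi=\psi\circ T+(\psi-\psi\circ T)$ in (1) gives
$$W^{(\lambda)}(\mu,\nu)\le W^{(\lambda)}(T_\#\mu,T_\#\nu)+\int c_\lambda(x,Tx)\,d|\mu-\nu|(x).\tag{2}$$

## 3. Robust Wasserstein distance: probabilistic aspects

Write $\hat\mu_n=n^{-1}\sum_{i=1}^n\delta_{X_i}$ for the empirical measure of $X_1,\dots,X_n$. By (1), $W^{(\lambda)}(\mu,\hat\mu_n)$ is a bounded continuous function of the sample.

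### 3.1. Mean rate of convergence

Let $B(0,K)$ be the closed ball of radius $K>0$ in $\mathbb R^d$, with the Euclidean distance. Put $\log_+=\max\{\log,0\}$.

**Theorem 3.1.** *Let $X_1,\dots,X_n$ be i.i.d. with law $\mu$ on $B(0,K)$. For all $n\ge1$ and $\lambda>0$,*
$$\mathrm E[W^{(\lambda)}(\mu,\hat\mu_n)]\le
\begin{cases}
17\sqrt{\dfrac{K(K\wedge\lambda)}{n}} & \text{if } d=1,\\[3mm]
\dfrac{8K}{\sqrt n}\left(2+\log_+\dfrac{(K\wedge\lambda)\sqrt n}{K}\right) & \text{if } d=2,\\[3mm]
\dfrac{32K}{n^{1/d}} & \text{if } d\ge3.
\end{cases}$$

We add three comments.

(i) For $d=1$ and $d\ge3$ this is [15, Th. 3.10], with explicit constants that do not depend on $d$.

(ii) For $d=2$, the bound printed in [15] is $CKn^{-1/2}\log(\sqrt n/K)$. It needs a correction, since it is negative when $n<K^2$. In Step 3 of the proof in [15], a sum of $k-k_0$ terms is counted as having $k$ terms, where $2^{-k_0}$ is of order $K\wedge\lambda$. Restoring $k_0$ gives the logarithm in Theorem 3.1.

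Our bound implies the printed one, with $C=32$, whenever $\sqrt n/K\ge\max\{e,K\wedge\lambda\}$. Indeed, each of the two terms in the bracket is then at most $2\log(\sqrt n/K)$.

(iii) Taking $\lambda\ge K$ gives bounds for $W_1$. We do not aim at the smaller constants of [11]. Like [15], we do not reach the factor $\sqrt{\log n}$ of [1, 2] in the plane.

### 3.2. Concentration

Split $\{1,\dots,n\}$ into a fixed nonempty set $I$ of inliers and a set $O$ of outliers. The variables $(X_i)_{i\in I}$ are i.i.d. with an arbitrary law $\mu$ on $\mathcal X$, and $\hat\mu_n^{(I)}$ is their empirical measure. Nothing is assumed about the outliers. Put $\sigma^2=\iint c_\lambda^2\,d\mu\,d\mu$.

**Theorem 3.2.** *For every $t>0$,*
$$\mathbb P\left(\Big|W^{(\lambda)}(\mu,\hat\mu_n)-\frac{|I|}{n}\mathrm E[W^{(\lambda)}(\mu,\hat\mu_n^{(I)})]\Big|>\frac{\sigma\sqrt{2|I|t}+2\lambda t+2\lambda|O|}{n}\right)\le2e^{-t}.$$

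This contains both inequalities of [15, Th. 3.9], with $2\lambda t$ in place of $4\lambda t$.

## 4. Inference via minimum $W^{(\lambda)}$ estimation

Let $\{\mu_\theta\}_{\theta\in\Theta}$ be a model, possibly misspecified, for a law $\mu_\star$. Put
$$F_n(\theta)=W^{(\lambda)}(\hat\mu_n,\mu_\theta),\qquad F(\theta)=W^{(\lambda)}(\mu_\star,\mu_\theta).$$
The estimator of [15] minimizes $F_n$, following the approach of [6, 7].

We take $\Theta$ to be a metric space whose closed bounded sets are compact. The proof in [15] uses this tacitly. Some such condition is necessary: for $\Theta=(0,1)$, $\mu_\theta=\delta_\theta$ and $\hat\mu_n=\mu_\star=\delta_0$, there is no minimizer.

**Assumption 4.1.** (a) $W^{(\lambda)}(\hat\mu_n,\mu_\star)\to0$ almost surely. (b) The map $\theta\mapsto\mu_\theta$ is weakly continuous. (c) For some $\varepsilon>0$, the set $B_\star=\{F\le\inf F+\varepsilon\}$ is bounded.

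**Theorem 4.2.** *Under Assumption 4.1, almost surely, $\inf F_n\to\inf F$, the sets $\operatorname{argmin}F_n$ are nonempty and contained in $B_\star$ for all large $n$, and*
$$\limsup_{n\to\infty}\operatorname{argmin}F_n\subset\operatorname{argmin}F.$$

Here $\limsup$ denotes the set of subsequential limits of minimizers.

## Appendix: Proofs

**Proof of Theorem 3.1.** Put
$$\ell=K\wedge\lambda,\qquad h(u)=\min\{2\ell,\;4Ku^{-1/d}\}\quad(u>0).$$
The ball has diameter $2K$, so on it $c_\lambda(x,y)=\|x-y\|\wedge2\ell$. For any Borel map $T$, the measure $T_\#\hat\mu_n$ is the empirical measure of an i.i.d. $n$-sample from $T_\#\mu$.

**Step 1: Some atom is cheap to move.** Let $x_1,\dots,x_k$, with $k\ge2$, be distinct points of $B(0,K)$. Let $r_i$ be the distance from $x_i$ to the nearest other point. The open balls with centres $x_i$ and radii $r_i/2$ are disjoint and lie in $B(0,2K)$. Comparing volumes gives
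$$\sum_{i=1}^k r_i^d\le(4K)^d.\tag{3}$$

Give the points positive masses $p_i$ with sum $1$. By the arithmetic–geometric mean inequality, the geometric mean of the $p_i$ is at most $1/k$, and that of the $r_i$ is at most $4Kk^{-1/d}$. Hence the numbers $\sqrt{p_i}\,(r_i\wedge2\ell)$ have geometric mean at most $h(k)/\sqrt k$. So some index $i$ satisfies
$$\sqrt{p_i}\,(r_i\wedge2\ell)\le\frac{h(k)}{\sqrt k}.\tag{4}$$

**Step 2: Induction on the number of atoms.** Keep $n$ fixed. Let $a_k$ be the supremum of $\mathrm E[W^{(\lambda)}(\mu,\hat\mu_n)]$ over laws supported on at most $k$ points of $B(0,K)$. Then $a_1=0$.

Let $\mu=\sum_jp_j\delta_{x_j}$ have exactly $k\ge2$ atoms, and choose $i$ as in (4). Let $T$ send $x_i$ to a nearest other atom and fix every other point. Then $T_\#\mu$ has $k-1$ atoms. Also $n\hat\mu_n(\{x_i\})$ is binomial with parameters $n$ and $p_i$, so $\mathrm E|\hat\mu_n(\{x_i\})-p_i|\le\sqrt{p_i/n}$. By (2) and (4),
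$$\mathrm E[W^{(\lambda)}(\mu,\hat\mu_n)]\le a_{k-1}+(r_i\wedge2\ell)\,\mathrm E\big|\hat\mu_n(\{x_i\})-p_i\big|\le a_{k-1}+\frac{h(k)}{\sqrt{kn}}.$$
Therefore $a_k\le a_{k-1}+h(k)/\sqrt{kn}$.

**Step 3: General laws.** By (3), a subset of $B(0,K)$ whose mutual distances exceed $4Kn^{-1/d}$ has at most $n$ points. Take such a set of largest cardinality. Let $T$ map each point of the ball to a nearest point of this set, breaking ties in a fixed order. Maximality gives $c_\lambda(x,Tx)\le h(n)$ for all $x$.

For any law $\mu$ on the ball, $|\mu-\hat\mu_n|$ has mass at most $2$. Thus (2) and Step 2 give
$$\mathrm E[W^{(\lambda)}(\mu,\hat\mu_n)]\le2h(n)+a_n\le2h(n)+\frac1{\sqrt n}\sum_{k=2}^n\frac{h(k)}{\sqrt k}.\tag{5}$$

**Step 4: Evaluating the sum.** Since $h(u)/\sqrt u$ is decreasing, the sum in (5) is at most $J=\int_0^nh(u)u^{-1/2}\,du$. For $d\le2$, split the integral at $u_0=(2K/\ell)^d$, where the two expressions defining $h$ agree.

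- If $d=1$, then $J\le4\ell\sqrt{u_0}+8K/\sqrt{u_0}=8\sqrt{2K\ell}$. Also $2h(n)\le4\sqrt{2K\ell/n}$, because $a\wedge b\le\sqrt{ab}$. Finally, $12\sqrt2<17$.
- If $d=2$, then $J\le4\ell\sqrt{u_0}+4K\log_+(n/u_0)\le8K+8K\log_+(\ell\sqrt n/K)$, and $2h(n)\le8K/\sqrt n$.
- If $d\ge3$, then $J\le4K\int_0^nu^{-1/2-1/d}\,du\le24Kn^{1/2-1/d}$, and $2h(n)\le8Kn^{-1/d}$.

Substituting in (5) gives the three bounds. ∎

**Proof of Theorem 3.2.** Relabel so that $I=\{1,\dots,m\}$, and put
$$Z=mW^{(\lambda)}(\mu,\hat\mu_n^{(I)})=\sup_{\psi\in\Psi}\sum_{i=1}^m\Big(\psi(X_i)-\int\psi\,d\mu\Big).$$
The same formula, summed up to $n$, gives $nW^{(\lambda)}(\mu,\hat\mu_n)$. Each summand lies in $[-2\lambda,2\lambda]$, so
$$|nW^{(\lambda)}(\mu,\hat\mu_n)-Z|\le2\lambda|O|.\tag{6}$$

As a function of any one observation, $Z$ belongs to $\Psi$. Fix $X_1,\dots,X_{i-1}$ and integrate out $X_{i+1},\dots,X_m$. This leaves a function $g_i\in\Psi$ of $X_i$. Then $Z-\mathrm EZ$ is the sum of the martingale differences $D_i=g_i(X_i)-\int g_i\,d\mu$. They satisfy $|D_i|\le2\lambda$ and
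$$\mathrm E[D_i^2\mid X_1,\dots,X_{i-1}]=\frac12\iint(g_i(x)-g_i(y))^2\,d\mu(x)\,d\mu(y)\le\frac{\sigma^2}2.$$

For $|u|\le1$ we have $e^u\le1+u+u^2$. Successive conditioning therefore gives $\mathrm Ee^{\pm s(Z-\mathrm EZ)}\le e^{ms^2\sigma^2/2}$ for $0<s\le1/(2\lambda)$. By Markov's inequality,
$$\mathbb P\big(|Z-\mathrm EZ|>t/s+ms\sigma^2/2\big)\le2e^{-t}.$$
Choose $1/s=2\lambda+\sigma\sqrt{m/(2t)}$. The threshold is then at most $\sigma\sqrt{2mt}+2\lambda t$. Combine this with (6) and divide by $n$. ∎

**Proof of Theorem 4.2.** Fix an outcome for which $\eta_n=W^{(\lambda)}(\hat\mu_n,\mu_\star)\to0$. The triangle inequality gives $|F_n-F|\le\eta_n$ on $\Theta$, hence $|\inf F_n-\inf F|\le\eta_n$. By (b), $F$ and $F_n$ are continuous. By (c), the nonempty closed set $B_\star$ is compact.

Outside $B_\star$ we have $F_n>\inf F_n+\varepsilon-2\eta_n$. So once $2\eta_n<\varepsilon$, the infimum of $F_n$ is attained, and only in $B_\star$. Every minimizer $\theta_n$ satisfies $F(\theta_n)\le\inf F+2\eta_n$. By continuity, every subsequential limit of minimizers minimizes $F$. ∎
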